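# CATE Estimation With Imputed Trials: Optimal Augmentation Rates Without a Noise Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Imputing counterfactual outcomes is a model-agnostic way to reduce the imbalance between treatment groups in Conditional Average Treatment Effect (CATE) estimation. Aloui et al. (2025) bound the error after imputation by a training loss, a group discrepancy and an imputation error. For $s$-smooth outcome functions of $d$ covariates, the last two terms cannot together be smaller than $n^{-2s/(2s+d)}$. We give an imputation method that removes the discrepancy and reduces the remainder to $n^{-\min(1,2s/d)}$. More strongly, its entire output of $m$ records is within Kullback–Leibler divergence $O(mn^{-\min(1,2s/d)})$ of a randomized trial, for $m$ up to a constant fraction of $n$. Guarantees for arbitrary CATE learners therefore transfer from trials to the imputed data. The covariate law is arbitrary, the propensity score needs only overlap, and the smoothness is unknown. Outcomes are binary, or bounded and randomly rounded. We prove a matching lower bound for all preprocessing methods: a trial of size $m$ can be reproduced with vanishing total variation error if and only if $m=o(n^{\min(1,2s/d)})$.

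## 1 Introduction

In an observational study, treated and untreated individuals have different covariate distributions, so a model can fit the observed outcomes well and still estimate treatment effects poorly. Aloui et al. (2025) address this before any model is trained, by imputing counterfactual outcomes through local regression. Their generalization bound describes a trade-off. Imputing for more individuals brings the data closer to a Randomized Controlled Trial (RCT), but adds imputation error.

Our starting point is that *an imputed outcome need not be an accurate prediction*. It only needs to have nearly the right distribution and to be independent of the other outcomes. A prediction must average many neighbors to suppress their noise, which forces a large neighborhood and a large bias. A random draw can use a handful of neighbors.

Two obstacles arise. First, exploiting smoothness beyond the Lipschitz case requires regression weights of both signs, and a signed combination of outcomes is not a valid outcome. We convert such combinations into valid draws with a Bernoulli factory. Second, independence requires that no neighbor be used twice, even when the covariates cluster or lie near a lower-dimensional set. We give a multiscale allocation of neighbors that achieves this without logarithmic losses.

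Section 3 shows that a single divergence controls every learner trained on the imputed data, and that the earlier bound cannot beat the usual regression rate. Section 4 presents the method and the main theorem. Section 5 shows that its divergence is of optimal order for every $s$ and $d$.

**Related Works.** Bounds on CATE error by a factual loss plus a distance between groups go back to Shalit et al. (2017) and Johansson et al. (2022). Minimax rates for purpose-built estimators are studied by Gao and Han (2020), Kennedy et al. (2024), Hou and Li (2026) and Liu and Neykov (2026). Hou and Li also cancel polynomials with weighted contrasts of nearby observations. Closest among imputation methods, Kim (2026) follows undersmoothed kernel imputation with kernel regression or model selection. He obtains oracle rates up to logarithms when the outcome functions lie in the Hilbert space of a bounded kernel, which for Sobolev classes means $s>d/2$. Portier et al. (2023) draw labels from nearest neighbors to estimate means under covariate shift. These results concern specified estimators, whereas ours concerns the joint law of the imputed dataset.

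Our criterion is the deficiency of Le Cam (1964). Classical equivalence theorems for regression use a known design and $s>d/2$ (Brown and Low, 1996; Grama and Nussbaum, 1998; Reiß, 2008). Axelrod et al. (2020) showed that generating samples can be easier than learning their distribution. To our knowledge, the size of the trial that can be generated under an unknown, nonsmooth propensity score has not been determined at all smoothness levels.

We borrow several tools. Bernoulli factories are due to Keane and O'Brien (1994), with fast versions by Nacu and Peres (2005). Ours uses the Poisson product estimator (see Beskos et al., 2006). The allocation combines pivoting (Businger and Golub, 1965) with the peeling idea of Agarwal et al. (2008). Our lower bound uses many rarely observed covariate values, as Zeng et al. (2024) do for average effects.

## 2 Theoretical Background

We observe $n$ independent records $(X_i,T_i,Y_i)\in[0,1]^d\times\{0,1\}\times[-1,1]$. Let $\mu$ be the law of $X$, and put
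$$e_t(x)=\mathbb P(T=t\mid X=x),\qquad f_t(x)=\mathbb E[Y\mid X=x,T=t].$$
Under positivity and unconfoundedness, the CATE is $\tau=f_1-f_0$.

**Definition 2.1 (PEHE and loss).** For a hypothesis $h(x,t)$ and a law $p$ of one record,
$$\varepsilon_{\rm PEHE}(h)=\int\big(h(x,1)-h(x,0)-\tau(x)\big)^2d\mu(x),\qquad \mathcal L_p(h)=\mathbb E_p\big(Y-h(X,T)\big)^2 .$$

**Definition 2.2 (Reference trial).** Under $p_{\rm RCT}$, $X\sim\mu$, $T$ is an independent fair coin, and $Y\in\{-1,1\}$ has conditional mean $f_T(X)$.

For binary outcomes this is the actual trial. For other bounded outcomes it is the trial with outcomes randomly rounded to $\pm1$, which has the same CATE.

**Assumption 2.3.** For some $s,L>0$, each $f_t$ has derivatives up to order $\lceil s\rceil-1$ bounded by $L$. Those of top order are $(s-\lceil s\rceil+1)$-Hölder with constant $L$. Moreover $|f_t|\le1-\varrho$ for a known $\varrho\in(0,1)$.

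The last condition holds with $\varrho=1/2$ once outcomes are rescaled to $[-1/2,1/2]$. Nothing else is assumed about the noise. We write $V$ for total variation distance and KL for Kullback–Leibler divergence.

## 3 Generalization From an Augmented Dataset

Aloui et al. keep the factual data and add a record $(x,t,\tilde f(x,t))$ for each individual with $T=1-t$ whose covariate $x$ lies in a region $\mathcal R^t$. Let $\beta\le1$ be the added mass and $p_{\rm AF}$ the resulting law. Their Proposition 3.1 reads
$$\varepsilon_{\rm PEHE}(h)\le4\Big(\underbrace{\mathcal L_{p_{\rm AF}}(h)}_{\rm(I)}+2\underbrace{V\big(p_{\rm RCT}(X,T),p_{\rm AF}(X,T)\big)}_{\rm(II)}+{\rm(III)}\Big),\tag{1}$$
where
$${\rm(III)}=\frac1{1+\beta}\sum_t\int_{\mathcal R^t}\big(\tilde f(x,t)-f_t(x)\big)^2e_{1-t}(x)\,d\mu(x).$$

**Remark 3.1.** The constants in (1) need adjusting. Take $Y=0$, $e_1=1/2$, full imputation with $\tilde f=(2t-1)/4$, and $h=(2t-1)/2$. The left side is $1$ and the right side is $3/4$. For $|h|\le1$, the inequality $(a+b)^2\le2a^2+2b^2$ gives the valid bound $8\,{\rm(I)}+16\,{\rm(II)}+8\,{\rm(III)}$. Our improvement concerns rates and is unaffected.

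**Proposition 3.2 (Limit of the trade-off).** Let $\mu$ be uniform, $e_1\equiv\kappa<1/2$, $f_0=0$ and $Y\in\{-1,1\}$. For any data-dependent regions and imputation function,
$$\sup_{f_1}\mathbb E\big[{\rm(II)}+{\rm(III)}\big]\ge c\,n^{-2s/(2s+d)}.$$
The supremum is over Assumption 2.3, and $c>0$ does not depend on $n$.

To pass this limit, we treat the augmented dataset as a single random object. Let $D_A$ consist of $m$ records with outcomes in $\{-1,1\}$. From now on, $p_{\rm AF}$ is the unconditional law of a uniformly chosen record of $D_A$. Define
$$\Delta={\rm KL}\big({\rm law}(D_A)\,\big\|\,p_{\rm RCT}^{\otimes m}\big).$$

**Proposition 3.3 (Generalization bound).**

(i) If $p_{\rm AF}$ and $p_{\rm RCT}$ have the same $(X,T)$-marginal, then every $h$ satisfies
$$\varepsilon_{\rm PEHE}(h)\le4\Big(\sqrt{\mathcal L_{p_{\rm AF}}(h)-\inf_{h'}\mathcal L_{p_{\rm AF}}(h')}+\sqrt{2\Delta/m}\Big)^2 .$$

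(ii) Suppose a learner $\mathcal A$, trained on $m$ trial records, satisfies $\mathbb P(\varepsilon_{\rm PEHE}>\rho+vu/m)\le e^{-u}$ for all $u>0$. Then
$$\mathbb E\,\varepsilon_{\rm PEHE}(\mathcal A(D_A))\le\rho+\frac{2v}{m}(\log2+\Delta).$$

(iii) For every learner, the laws of its output on $D_A$ and on $m$ trial records are within total variation $\sqrt{\Delta/2}$.

**Interpretation.** Part (i) is the counterpart of (1). The training loss is replaced by an excess loss, term (II) is absent, and $\Delta/m$ takes the place of (III). Parts (ii) and (iii) cover the trained model itself, because $\Delta$ also measures dependence among the imputed outcomes. These are simple consequences of standard information inequalities. The real task is to make $\Delta$ small.

## 4 Potential Outcome Sampling From Local Regression

### 4.1 Algorithm

**Overview.** Each missing outcome is generated from a few random signs. Each sign is produced by a local polynomial regression on its own group of individuals. Put
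$$\ell=\lceil d/2\rceil-1,\qquad d_\ell=\binom{d+\ell}{d},\qquad \Lambda=2^{d_\ell+1}.$$
A group of individuals *represents* a point $x$ if it admits weights $w_a$ with
$$\sum_a|w_a|\le\Lambda/2,\qquad \sum_aw_a\,p(X_a)=p(x)\quad\text{for all polynomials $p$ of degree at most }\ell .$$
Such a group gives a sign with mean close to $f_t(x)/\Lambda$. The following lemma removes the factor $\Lambda$ exactly. Crucially, the number of signs it needs is drawn before any outcome is seen.

**Lemma 4.1 (Amplification).** There is a random triple $(K,\theta,\varsigma)\in\mathbb N_0\times\mathbb R\times\{-1,0,1\}$ whose law depends only on $(\Lambda,\varrho)$, with all moments of $K$ finite, that has the following property. If $\xi_1,\xi_2,\dots$ are i.i.d. signs, independent of the triple, with mean $u$ and $|\Lambda u|\le1-\varrho$, then
$$\mathbb E\big[\varsigma\sin\big(\theta(\xi_1+\dots+\xi_K)\big)\big]=\Lambda u .$$

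**Procedure.** The inputs are the data and a size $m\le n$.

1. Enroll each individual independently with probability $m/n$, conditioned on at least $m$ being enrolled. Give each enrolled individual a fair-coin treatment $\tilde T_i$.
2. If $\tilde T_i=T_i$, draw a sign $\tilde Y_i$ with mean $Y_i$. The other enrolled individuals are the *recipients* for arm $\tilde T_i$. Individuals who are not enrolled are *donors* for arm $T_i$.
3. Each recipient draws a triple $(K_i,\theta_i,\varsigma_i)$ from Lemma 4.1 and issues $K_i$ *requests*, located at $X_i$.
4. In each arm, allocate disjoint groups of donors to the requests as in Lemma 4.2 below.
5. For a request with a group, draw a sign with mean $\Lambda^{-1}\sum_aw_aY_a$. For a request without one, draw a fair sign.
6. For each recipient, let $S_i$ be the sum of its signs, and draw a sign $\tilde Y_i$ with mean $\varsigma_i\sin(\theta_iS_i)$.

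The output $D_A$ consists of $(X_i,\tilde T_i,\tilde Y_i)$ for the first $m$ enrolled individuals. Given $m$, the procedure uses none of $s$, $L$, $\mu$ or $e_t$.

### 4.2 Theoretical Analysis

**Notation.** Let $\bar s=\min(s,d/2)$. For $\kappa\in(0,1/2]$, let
$$r_n(\kappa)=(\kappa n)^{-\min(1,\,2s/d)}+\mathbb P\big(e_1(X)\notin[\kappa,1-\kappa]\big).$$
In this section, $c>0$ depends only on $(d,\varrho)$ and $C$ only on $(d,\varrho,s,L)$. Dyadic cubes of level $j$ have side $2^{-j}$ and partition $[0,1]^d$.

**Lemma 4.2 (Allocation).** There is an allocation rule, which does not look at outcomes, that gives each request $R$ a level $j(R)\ge-1$. If $j(R)\ge0$, the request receives a group of donors that represents its location and lies in the same cube of level $j(R)$. If $j(R)=-1$, it receives none. The groups are pairwise disjoint, and whenever $1\le m\le c\kappa n$,
$$\mathbb E\sum_R2^{-2\bar s\,j(R)}\le C\,m\,r_n(\kappa).$$

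**Theorem 4.3 (Convergence to a trial).** Under Assumption 2.3, the pairs $(X_i,\tilde T_i)$ in $D_A$ are distributed exactly as in a trial. For every $\kappa\in(0,1/2]$ and $1\le m\le c\kappa n$,
$$\Delta\le C\,m\,r_n(\kappa).$$

Combining this with Proposition 3.3 gives our replacement for (1).

**Corollary 4.4 (Improved generalization bound).** Let $m=\lfloor c\kappa n\rfloor\ge1$. Every hypothesis $h$ satisfies
$$\varepsilon_{\rm PEHE}(h)\le4\Big(\sqrt{\mathcal L_{p_{\rm AF}}(h)-\inf_{h'}\mathcal L_{p_{\rm AF}}(h')}+C\sqrt{r_n(\kappa)}\Big)^2 .$$
Every learner as in Proposition 3.3(ii) satisfies
$$\mathbb E\,\varepsilon_{\rm PEHE}(\mathcal A(D_A))\le\rho+C\,v\,r_n(\kappa).$$

**Remark 4.5.** Under fixed overlap, the remainder is $n^{-\min(1,2s/d)}$. For every $s$ and $d$, this is polynomially smaller than the limit in Proposition 3.2. For Lipschitz outcomes, the exponent improves from $2/(d+2)$ to $\min(1,2/d)$.

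**Remark 4.6.** The trial guarantee $\rho$ enters with constant one. For example, take fixed candidate CATE functions $\tau_1,\dots,\tau_M$ bounded by $2$. In a trial, $2(2T-1)Y$ has conditional mean $\tau(X)$. Applied to this variable, Q-aggregation (Lecué and Rigollet, 2014) meets the condition of Proposition 3.3(ii) with $\rho=\min_k\|\tau_k-\tau\|_{L^2(\mu)}^2+C\log M/m$ and $v=C$. On $D_A$, its expected PEHE is therefore at most
$$\min_k\|\tau_k-\tau\|_{L^2(\mu)}^2+C\Big(\frac{\log M}{\kappa n}+r_n(\kappa)\Big).$$

## 5 Limits of Model-Agnostic Augmentation

Fix $\kappa<1/2$. Consider all laws with $Y\in\{-1,1\}$ and $\kappa\le e_1\le1-\kappa$ that satisfy Assumption 2.3. A *preprocessing method* is any randomized map from $n$ records to $m$ records. It may reweight, discard, duplicate or invent records, and it may use the outcomes to do so. Let $\Delta^*(n,m)$ and $V^*(n,m)$ be the smallest worst-case KL divergence and total variation distance from its output to $p_{\rm RCT}^{\otimes m}$.

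**Theorem 5.1 (Optimality).** Let $s>0$ and $d\ge1$.

(i) For all large $n$ and all $m\ge1$, $\Delta^*(n,m)\ge c'\,m\,n^{-\min(1,2s/d)}$, where $c'>0$ depends only on $(d,\varrho,s,L,\kappa)$. Hence
$$\Delta^*(n,m)\asymp m\,n^{-\min(1,\,2s/d)}\qquad\text{for }1\le m\le c\kappa n .$$

(ii) $V^*(n,m_n)\to0$ if and only if $m_n=o\big(n^{\min(1,2s/d)}\big)$.

**Remark 5.2.** This is a limit on datasets that must serve every learner. It is not a lower bound for CATE estimation. An estimator designed for a smooth $\tau$ and a rough $f_0$ can beat the remainder in Corollary 4.4 (Gao and Han, 2020).

## 6 Conclusion

Sampling counterfactual outcomes from disjoint local regressions removes the discrepancy term from the augmentation bound and gives a polynomially smaller remainder. The divergence of the resulting dataset from a trial is minimax optimal up to constants, at every smoothness level.

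The method has limitations. It needs bounded outcomes, and for nonbinary outcomes it reproduces the rounded trial. It returns at most $c\kappa n$ records. The constants are not optimized and deteriorate quickly with $d$, and we make no empirical claims. The lower bound is for fixed $\kappa$, so the optimal dependence on vanishing overlap remains open.

## Appendix A: Proofs of the Theoretical Results

We use Pinsker's inequality $2V^2\le{\rm KL}$ and the Donsker–Varadhan inequality $\mathbb E_QF\le{\rm KL}(Q\|P)+\log\mathbb E_Pe^F$. We also use the fact that KL is convex, and superadditive against a product measure, which gives
$${\rm KL}(p_{\rm AF}\|p_{\rm RCT})\le\Delta/m.\tag{2}$$

### A.1 Proof of Propositions 3.2 and 3.3

*Proposition 3.2.* Outside $\mathcal R^1$, the treated arm has density at most $\kappa$ under the augmented law and $1/2$ under the trial. Hence ${\rm(II)}\ge(\frac12-\kappa)\,\mu\big((\mathcal R^1)^c\big)$. Also
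$${\rm(III)}\ge\tfrac14\int_{\mathcal R^1}\big(\tilde f(x,1)-f_1(x)\big)^2d\mu .$$
The estimator equal to $\tilde f(\cdot,1)$ on $\mathcal R^1$ and to zero elsewhere therefore has squared $L^2$ error at most $4\,{\rm(III)}+{\rm(II)}/(\frac12-\kappa)$.

The data can be simulated from $n$ treated observations. Under a uniform design, the minimax squared $L^2$ risk for an $s$-Hölder regression function is at least $cn^{-2s/(2s+d)}$ (Stone, 1982; Yang, 1999, for binary responses). ∎

*Proposition 3.3.* (i) Let $\|\cdot\|$ be the $L^2$ norm under the common law of $(X,T)$. Write $f(x,t)=f_t(x)$, and let $f_{\rm AF}$ be the regression function of $p_{\rm AF}$. Pinsker's inequality, applied conditionally on $(X,T)$, and (2) give $\|f_{\rm AF}-f\|^2\le2\Delta/m$. The excess loss of $h$ equals $\|h-f_{\rm AF}\|^2$, and $\varepsilon_{\rm PEHE}(h)\le4\|h-f\|^2$. The triangle inequality gives the claim.

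(ii) Under the trial, $F=m(\varepsilon_{\rm PEHE}-\rho)/(2v)$ satisfies $\mathbb Ee^F\le2$. Apply Donsker–Varadhan.

(iii) This follows from Pinsker's inequality and data processing. ∎

### A.2 Proof of Lemma 4.1

Let $a=1-\varrho/2$, and define $\delta>0$ by $1-\delta=(1-\varrho)/a$. The triangle wave of period $4$ that equals $y$ on $[-1,1]$ is
$$\frac8{\pi^2}\sum_{k\ge0}\frac{(-1)^k}{(2k+1)^2}\sin\frac{(2k+1)\pi y}2 .$$
The absolute values of its coefficients sum to one. Convolve it with an even $C^\infty$ probability density supported in $[-\delta,\delta]$. The result still equals $y$ for $|y|\le1-\delta$. Its coefficients $c_k$ satisfy $\sum|c_k|\le1$ and decay faster than every power of $k$. Taking $y=\Lambda u/a$ gives
$$\Lambda u=a\sum_kc_k\sin(\omega_ku),\qquad\omega_k=\frac{(2k+1)\pi\Lambda}{2a}.$$

Put $\eta=-\log a$, $\theta_k=2\arctan(\eta/\omega_k)$ and $\lambda_k=(\omega_k^2+\eta^2)/(2\eta)$. Then $\lambda_k\sin\theta_k=\omega_k$ and $\lambda_k(1-\cos\theta_k)=\eta$. If $K$ is Poisson with mean $\lambda_k$, it follows that
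$$\mathbb E\,e^{i\theta_k(\xi_1+\dots+\xi_K)}=\exp\big(\lambda_k(\cos\theta_k+iu\sin\theta_k-1)\big)=a\,e^{i\omega_ku}.$$

Choose $k$ with probability $|c_k|$, and set $\theta=\theta_k$, $\varsigma={\rm sign}(c_k)$ and $K\sim{\rm Poisson}(\lambda_k)$. With the remaining probability, set the triple to zero. Taking imaginary parts proves the identity. Since $\lambda_k=O((k+1)^2)$, all moments of $K$ are finite. ∎

### A.3 Proof of Lemma 4.2

Fix an arm $t$, and call its recipients and donors the *pool*. Let $\phi(x)\in\mathbb R^{d_\ell}$ be the vector of monomials of degree at most $\ell$.

By scaling and equivalence of norms, there is an integer $g\ge1$, depending only on $d$, with the following property. Split a cube $Q$ into $G=2^{gd}$ equal subcubes. Then every polynomial $p$ of degree at most $\ell$ oscillates by at most $\frac12\sup_Q|p|$ on each subcube.

Consequently, for any choice of one point $z_a$ per subcube, $\sup_Q|p|\le2\max_a|p(z_a)|$. In particular $d_\ell\le G$. By the Hahn–Banach theorem, these points represent every $x\in Q$, with $\sum|w_a|\le2$.

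**Step 1: candidate groups in a cube $Q$.** We inspect the pool members in $Q$ one at a time. An inspection reveals whether the member is a donor or a recipient, and how many requests it has. Ties are broken by index.

*Phase one* runs in rounds. In each round, visit the $G$ subcubes in turn and inspect new members of each until a donor is found. A completed round gives a group that represents every point of $Q$. The phase stops as soon as a subcube runs out of members before supplying a donor. Let $r_0$ be the number of inspections made by then.

*Phase two* starts with an empty group. Among the uninspected members, find the one whose vector $\phi$ is farthest from the span of the current group's vectors. If this distance is positive, inspect that member, and add it to the group if it is a donor. If the distance is zero, close the group and start a new one. Continue until all members have been inspected.

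A closed group $z_1,\dots,z_k$ has $k\le d_\ell$. We claim that it represents every member $x$ still uninspected when it closes. Write $\phi(x)=\sum_aw_a\phi(z_a)$, and let $v_1,\dots,v_k$ be the Gram–Schmidt basis of the group. Because $z_a$ was the farthest point when chosen, both $|\langle\phi(x),v_a\rangle|$ and $|\langle\phi(z_b),v_a\rangle|$, for $b>a$, are at most $\langle\phi(z_a),v_a\rangle$. Taking inner products with $v_a$ gives
$$|w_a|\le1+\sum_{b>a}|w_b| .$$
Thus $\sum|w_a|\le2^k-1\le\Lambda/2$, which proves the claim.

All candidate groups in $Q$ are disjoint and have at most $G$ members. For $r\ge r_0$, define:

- $A_r$, the number of requests among the first $r$ inspected members;
- $B_r$, the number of donors among them;
- $C_r$, the number of phase-one groups plus the number of phase-two groups closed before the $r$-th inspection.

At most one unfinished group from each phase is left out of $C_r$, so $C_r\ge B_r/G-2$. With $\gamma=1/(8G^2)$, put
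$$Z_Q=\max_{r\ge r_0}\,(A_r-\gamma B_r)_+ .$$

**Step 2: serving requests when some donors are unavailable.** Let $E$ be a set of unavailable donors. Let $r^*$ be the largest $r\ge r_0$ with
$$A_r>C_r-|E\cap Q| .$$
Let ${\rm Fail}_Q(E)$ be the set of requests of the first $r^*$ inspected members, or the empty set if no such $r$ exists. This set increases with $E$.

Every other request in $Q$ can be given its own candidate group that avoids $E$. Indeed, $E$ meets at most $|E\cap Q|$ groups. A request inspected at step $r$ is represented by all the groups counted in $C_{\max(r,r_0)}$. For a request outside ${\rm Fail}_Q(E)$, the index $r'=\max(r,r_0)$ satisfies $A_{r'}\le C_{r'}-|E\cap Q|$. So serving these requests in order of inspection succeeds.

Suppose $r^*$ exists and $A_{r^*}\ge1$. Then
$$B_{r^*}\le G\big(A_{r^*}+2+|E\cap Q|\big)\le G\big(3A_{r^*}+|E\cap Q|\big).$$
Substituting this into $A_{r^*}\le Z_Q+\gamma B_{r^*}$ gives
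$$|{\rm Fail}_Q(E)|\le2Z_Q+\frac{|E\cap Q|}{2G}.\tag{3}$$
If ${\rm Fail}_Q(E)$ is empty, (3) is trivial.

**Step 3: the allocation rule.** Initially every request has level $-1$ and no group. For $j=0,1,\dots,\lceil d^{-1}\log_2n\rceil$, update the allocation as follows.

For a set $U$ of requests, let $E(U)$ be the union of the groups they currently hold. Starting from the empty set, iterate
$$U\mapsto\bigcup_{Q\text{ of level }j}{\rm Fail}_Q(E(U)).$$
This map is increasing, so the iteration reaches a fixed point $U_j$. Requests in $U_j$ keep their groups and levels. All other requests release their groups and, by Step 2, receive level-$j$ groups that avoid $E(U_j)$. The groups held remain pairwise disjoint.

Since $|E(U_j)|\le G|U_j|$, summing (3) over cubes gives $|U_j|\le2\sum_QZ_Q+|U_j|/2$. A request whose final level is below $j$ belongs to $U_j$. Therefore
$$\#\{R:j(R)<j\}\le4\sum_{Q\text{ of level }j}Z_Q .\tag{4}$$

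**Step 4: the expectation of $Z_Q$.** A binomial variable with integer mean has that mean as a median (Kaas and Buhrman, 1980). The event on which enrollment is conditioned thus has probability at least $1/2$. At the cost of a factor $2$ in expectations of nonnegative quantities, we may assume that enrollment is independent.

Condition on all covariates and on which individuals are in the pool. The roles of the members are then independent. Call a member *regular* if $e_t(X_i)\ge\kappa$. Take $c\le1/2$. A regular member is a recipient with conditional probability
$$q_i\le\frac{m/(2n)}{(1-m/n)\kappa}\le q:=\frac m{\kappa n}.$$
Realize this by attaching to each regular member an independent uniform variable $\upsilon_i$ and an independent copy $K_i$ of $K$. The member is a recipient when $\upsilon_i\le q_i$. Its contribution to $A_r-\gamma B_r$ is at most $\zeta_i-\gamma$, where
$$\zeta_i=(K_i+\gamma)\mathbf 1\{\upsilon_i\le q\}.$$

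The next member to be inspected is determined by the conditioning and by earlier inspections. Hence the variables $\zeta$ of the regular members, listed in order of inspection, are i.i.d. Extend them to an infinite i.i.d. sequence.

Choose $c$ so that $c(\mathbb EK+\gamma)\le\gamma/2$. Then $\mathbb E\zeta\le\gamma/2$ and $\mathbb E\zeta^8\le Cq$. The Marcinkiewicz–Zygmund inequality gives $\mathbb E|\sum_{i\le r}(\zeta_i-\mathbb E\zeta)|^8\le Cr^4\,\mathbb E\zeta^8$. So for $r\ge1$,
$$\mathbb E\Big(\sum_{i\le r}\zeta_i-\gamma r\Big)_+\le\frac{\mathbb E\big|\sum_{i\le r}(\zeta_i-\mathbb E\zeta)\big|^8}{(\gamma r/2)^7}\le\frac{Cq}{r^3}.$$

Let $\nu(Q)$ be the number of regular members in $Q$, and let $k_Q$ be the minimum of $\nu$ over the $G$ subcubes of $Q$. Phase one exhausts some subcube, so it inspects at least $k_Q$ regular members. Let $H_Q$ be the number of requests from irregular members in $Q$. Summing the last display over $r\ge\max(k_Q,1)$ gives, conditionally,
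$$\mathbb EZ_Q\le\mathbb EH_Q+\frac{Cq\,\mathbf 1\{\nu(Q)\ge1\}}{(1+k_Q)^2}.\tag{5}$$

**Step 5: summing over scales.** Let $|Q|$ denote volume. For every configuration of points, we claim that
$$\sum_{Q:\,\nu(Q)\ge1}\frac{|Q|}{(1+k_Q)^2}\le G(g+2),\tag{6}$$
where the sum runs over dyadic cubes of all levels.

The left side is at most $G\sum_{Q'}|Q'|(1+\nu(Q'))^{-2}$. Here $Q'$ ranges over the cubes whose ancestor $g$ generations up contains a regular member. We split this sum according to $\nu(Q')$.

- Each point of $[0,1]^d$ lies in at most $g$ such cubes with $\nu(Q')=0$. Their total volume is at most $g$.
- For $k\ge1$, the maximal cubes with $\nu(Q')=k$ are disjoint. Each contains at most one cube per level with the same count. So the cubes with $\nu(Q')=k$ have total volume at most $2$.

Since $\sum_{k\ge1}(1+k)^{-2}<1$, this proves (6).

Now let $J=\lceil d^{-1}\log_2(\kappa n)\rceil$. The expected number of requests is at most $Cm$. At each level, the unconditional expectation of $\sum_QH_Q$ is at most $Cm\,\mathbb P(e_t(X)<\kappa)$. For $Q$ of level $j\le J$, the inequality $2\bar s\le d$ gives $2^{-2\bar sj}\le2^{J(d-2\bar s)}|Q|$. Combining (4), (5) and (6),
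$$\begin{aligned}\mathbb E\sum_R2^{-2\bar sj(R)}&\le Cm\,2^{-2\bar sJ}+C\sum_{j=0}^J2^{-2\bar sj}\,\mathbb E\sum_{Q\text{ of level }j}Z_Q\\&\le Cm\,2^{-2\bar sJ}+Cq\,2^{J(d-2\bar s)}+Cm\,\mathbb P(e_t(X)<\kappa).\end{aligned}$$
The first two terms are at most $Cm(\kappa n)^{-2\bar s/d}$. Adding the two arms completes the proof. ∎

### A.4 Proof of Theorem 4.3 and Corollary 4.4

Enrollment and the new treatments are independent of the data. This proves the assertion about $(X_i,\tilde T_i)$.

Let $\mathcal G$ consist of all covariates and treatments, the enrollment, the new treatments and the triples. The allocation is determined by $\mathcal G$. The groups are disjoint and contain no enrolled individual. So, given $\mathcal G$, the signs drawn in steps 2 and 5 of the procedure are all independent.

On a cube of level $j$, Taylor's theorem approximates $f_t$ within $C2^{-\bar sj}$ by a polynomial of degree at most $\ell$. The weights of a group reproduce this polynomial. Hence a request $R$ of recipient $i$ yields a sign with conditional mean
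$$u_i+b_R,\qquad u_i=f_{\tilde T_i}(X_i)/\Lambda,\qquad|b_R|\le C2^{-\bar sj(R)}.$$
This also holds when $j(R)=-1$.

Consider an ideal experiment with the same $\mathcal G$, in which each such sign has mean exactly $u_i$. Since $|u_i|\le1/2$, the divergence of an actual sign from an ideal one is at most the chi-square divergence $b_R^2/(1-u_i^2)\le\frac43b_R^2$.

In the ideal experiment, average over the independent triples and apply Lemma 4.1. Given the rest of $\mathcal G$, the outputs $\tilde Y_i$ are independent signs with means $f_{\tilde T_i}(X_i)$. The ideal output therefore has law $p_{\rm RCT}^{\otimes m}$. The chain rule, data processing and Lemma 4.2 give
$$\Delta\le\tfrac43\,\mathbb E\sum_Rb_R^2\le Cm\,r_n(\kappa).$$

Corollary 4.4 follows from Proposition 3.3, because $1/m\le Cr_n(\kappa)$ when $m=\lfloor c\kappa n\rfloor\ge1$. ∎

### A.5 Proof of Theorem 5.1

The upper bounds follow from Theorem 4.3 and Pinsker's inequality. For the lower bounds, constants may also depend on $\kappa$. We construct a score that has positive mean under the trial and essentially nonpositive mean under any preprocessing method.

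**The prior.** Let $I\in\{1,n\}$. Take points $x_0,\dots,x_I$ at mutual distances at least $cI^{-1/d}$, and let $a=c_0I^{-s/d}$. Put
$$\bar\alpha=1+\frac1{1-2\kappa},\qquad\lambda=\frac1{8\bar\alpha}.$$
Independently for $1\le k\le I$, draw fair signs $\sigma_k$ and $\omega_k$, and a variable $z_k$ that is zero with probability $1/2$ and standard exponential otherwise. With $W=2n+\lambda\sum_kz_k$, set
$$\mu(x_0)=\frac{2n}W,\qquad\mu(x_k)=\frac{\lambda z_k}W,\qquad e_1(x_k)=\tfrac12+(\tfrac12-\kappa)\omega_k,\qquad f_1(x_k)=a\sigma_k .$$
Also set $f_0=0$, $f_1(x_0)=0$, and $e_1=1/2$ at all other points. For small $c_0$, disjoint smooth bumps extend $f_1$ to a function satisfying Assumption 2.3.

Generate a Poisson$(W)$ number of records. If there are at least $n$, give the method $n$ of them at random, and otherwise give it a fixed input. For every parameter value, this changes the law of its output by at most $e^{-n/4}$ in total variation.

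Given the parameters, the counts $n_k$ at the points $x_k$ are independent Poisson$(\lambda z_k)$ variables. The likelihood factorizes, so all the variables $z_k,\omega_k,\sigma_k$ are independent given the Poisson data. They are also conditionally independent of the method's output.

**The score.** Define
$$\alpha_k=1-\frac{\omega_k}{1-2\kappa},\qquad\chi_k=\begin{cases}2-(1+\lambda)z_k,&z_k>0,\\-1,&z_k=0.\end{cases}$$
A record $(x_k,1,y)$ with $k\ge1$ and $y=\pm1$ receives the score
$$S=\alpha_k\sigma_ky+2\bar\alpha a\,\chi_k .$$
All other records receive zero.

If no treated record is observed at $x_k$, then $\sigma_k$ has posterior mean zero. If the only record at $x_k$ is treated, then $\alpha_k$ has posterior mean zero, because $\mathbb E[\alpha_ke_1(x_k)]=0$. In all cases $|\mathbb E[\sigma_k\mid{\rm data}]|\le\tanh(n_k\operatorname{artanh}a)\le an_k$. Therefore
$$\big|\mathbb E[\alpha_k\sigma_k\mid{\rm data}]\big|\le2\bar\alpha a\,(n_k-1)_+ .$$

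Given $n_k\ge1$, the variable $z_k$ is Gamma with shape $n_k+1$ and rate $1+\lambda$, so $\chi_k$ has posterior mean $1-n_k$. Given $n_k=0$, its posterior mean is a positive multiple of $(1+\lambda)^{-1}-1<0$. It follows that every output record satisfies
$$\mathbb E[S\mid{\rm data},{\rm output}]\le0.\tag{7}$$

Under the trial, given the parameters, $S$ has mean
$$\frac\lambda{2W}\sum_k\psi_k,\qquad\psi_k=a\,z_k(\alpha_k+2\bar\alpha\chi_k).$$
Since $\mathbb Ez_k=1/2$, $\mathbb E\alpha_k=1$ and $\mathbb Ez_k\chi_k=-\lambda$, we have $\mathbb E\psi_k=a/4$. Also $\mathbb E\psi_k^2\le Ca^2$.

**Part (i).** We have $W\ge2n$, $\mathbb EW\le3n$ and ${\rm Var}\,W\le CI$. By Cauchy–Schwarz, replacing $W$ by $\mathbb EW$ changes the prior average of the trial mean by $O(aI^{3/2}/n^2)$. So, for large $n$, the joint law of the parameters and one trial record satisfies $\mathbb ES\ge caI/n$.

At $x_k$ we have $|S|\le C(1+z_k)$. Under the same law, $\mathbb E[S^2e^{u|S|}]\le CI/n$ for all $u$ below a small constant. Thus
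$$\log\mathbb Ee^{-uS}\le-c\,u\,aI/n+Cu^2I/n .$$

For a uniformly chosen output record of the method, (7) and the Poisson approximation give $\mathbb ES\le CIe^{-n/4}$. Apply Donsker–Varadhan to the two joint laws, with $F=-uS$ and $u$ a small multiple of $a$. The prior average of ${\rm KL}(p_{\rm AF}\|p_{\rm RCT})$ is then at least $ca^2I/n$ for large $n$.

This is $cn^{-2s/d}$ for $I=n$, and $c/n$ for $I=1$. Part (i) follows from (2).

**Part (ii), $s<d/2$.** Take $I=n$ and $m=\lceil C_1a^{-2}\rceil$, so that $m\le n$ for large $n$. For a dataset of size $m$, let $\Sigma$ be its total score and let $m_k$ count its treated records at $x_k$, $k\ge1$.

By the law of large numbers, with prior probability tending to one, the trial satisfies
$$\mathbb E[S\mid{\rm parameters}]\ge2c_1a,\qquad\mathbb E[S^2\mid{\rm parameters}]\le C,\qquad\sum_{k\ge1}\mu(x_k)^2\le C/n .$$
In that case $\mathbb E\sum m_k^2\le Cm$. Choose $C_2$ and then $C_1$ large. By the inequalities of Markov and Chebyshev, the event
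$$\mathcal E=\Big\{\Sigma\ge c_1ma,\ \sum_km_k^2\le C_2m\Big\}$$
has probability at least $0.8-o(1)$ under the trial.

Now consider the method's output. Given the Poisson data and the output, $\Sigma$ is a sum of independent terms indexed by $k$. Its mean is nonpositive by (7), and its variance is at most
$$C\sum_km_k^2\big(1+a^2(1+n_k)\big).$$
The counts $n_k$ have geometric tails, so $\max_kn_k\le a^{-2}$ with probability tending to one. Chebyshev's inequality then bounds the probability of $\mathcal E$ by $CC_2/C_1+o(1)$. This is at most $0.1+o(1)$ for large $C_1$.

Since $V^*$ is nondecreasing in $m$, we conclude that
$$V^*(n,m)\ge1/2\quad\text{for all large $n$ and all }m\ge C_3n^{2s/d}.\tag{8}$$

Finally, suppose that $V^*(n,m_n)\to0$ along a subsequence on which $m_n\ge\delta n^{2s/d}$, for some $\delta>0$. Processing $b$ independent blocks gives $V^*(bn,bm_n)\le bV^*(n,m_n)\to0$. For a fixed $b$ with $\delta b^{1-2s/d}\ge C_3$, this contradicts (8).

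**Part (ii), $s\ge d/2$.** Take $I=1$ and $m\le n$, so that $a$ is a constant. Keep the random signs $\omega_1$ and $\sigma_1$, but now fix
$$\mu(x_1)=\lambda'/n,\qquad\mu(x_0)=1-\lambda'/n,\qquad\lambda'=\frac{am}{4\bar\alpha n}.$$
Give a dataset the score $\alpha_1\sigma_1y$, where $(x_1,1,y)$ is its first treated record at $x_1$ with $y=\pm1$. If there is no such record, the score is zero.

As before, the posterior mean of $\alpha_1\sigma_1$ vanishes unless the input has at least two records at $x_1$. The mean score of the method's output is therefore at most $\bar\alpha\lambda'^2/2$. Under the trial, the mean score is
$$a\Big(1-\big(1-\tfrac{\lambda'}{2n}\big)^m\Big)\ge\frac{am\lambda'}{4n}=\bar\alpha\lambda'^2 .$$
The score is bounded by $\bar\alpha$ in absolute value, so $V^*(n,m)\ge\lambda'^2/4=c\,(m/n)^2$. Together with monotonicity in $m$, this shows that $V^*(n,m_n)\to0$ forces $m_n=o(n)$. ∎
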